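\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\hh}{\boldsymbol{h}}
\newcommand{\hb}{\bar{\boldsymbol{h}}}
\newcommand{\bg}{\boldsymbol{g}}

\title{Dominance of Truth-telling in Finite Gradual Mechanisms: A Short Proof of Two Characterizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Consider a finite gradual mechanism with perfect recall that implements a strategy-proof social choice function. Wang and Zheng characterize the dominance of truth-telling in two ways: by incentive-preservation of the illuminating steps in a reduction to the direct mechanism, and by reaction-proofness. This note gives a short, self-contained proof of both theorems in their original generality. Dominance is written as a covering condition on pairs of type profiles. Coalescing leaves the covering sets unchanged, splitting does not affect whether they cover, and illuminating deletes two rectangles from one of them. The role of incentive-preservation then follows from elementary set algebra, with no correspondence between the strategies of different mechanisms.

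\medskip
\noindent\textbf{Keywords:} gradual mechanism, dominant strategy, perfect recall, transformations of game forms, reaction-proofness
\end{abstract}

\section{Introduction}
\label{sec:intro}

A planner who collects private information in several rounds must decide how much each agent learns along the way. Even under a strategy-proof rule, this decision matters for incentives. Take a second-price auction with two risk-neutral bidders, values in $\{1,2\}$, and ties broken by a fair coin. Bidder $1$ with value $2$ prefers the outcome of the bids $(1,1)$ to that of $(2,2)$. With sealed bids this is harmless, because no single strategy of bidder $2$ is compatible with both bid profiles. If bidder $2$ sees the first bid, copying it is such a strategy, and truthful bidding is no longer dominant.

\citet{WZ} determine exactly when this happens in \textit{gradual mechanisms}, the finite game forms with perfect recall in which agents report ever smaller sets of types. Their Theorem~1 uses three transformations, called splitting (SPL), coalescing (COA), and illuminating (ILL). For a strategy-proof rule, truth-telling is dominant exactly when the mechanism can be reduced to the direct one by SPLs, COAs, and inverses of \textit{incentive-preserving} ILLs. Their Theorem~2 gives a second equivalent condition, \textit{reaction-proofness}. This note derives both theorems from the observation made in the auction example. It adds no assumption and relies on no outside result.

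Section~\ref{sec:frame} sets up the model and the covering condition. Section~\ref{sec:char} states the characterizations, and Section~\ref{sec:con} concludes. Formal definitions are in Appendices~\ref{app:forms} and~\ref{app:trans}, and the proofs are in Appendix~\ref{app:proofs}.

\bigskip
\noindent\textit{Outline of the proof.}
A transformation changes the strategy sets, and possibly the tree, but it does not change the set of pairs of type profiles. The argument therefore takes place in that set. A pair \textit{tempts} agent $j$ if, with her type in the first profile, she strictly prefers the outcome of the second. A pair is a \textit{conflict} for agent $i$ if the two truthful paths require different actions of her at one information set. Truth-telling is dominant if and only if every pair that tempts an agent is a conflict for some other agent.

The tempting pairs depend only on the rule, so it is enough to follow the conflicts. A COA does not change them. An SPL adds conflicts, but cannot turn a failed covering into a successful one. An ILL deletes the conflicts of the informed agent whose two paths pass through different halves of the divided information set. Incentive-preservation says that the covering does not need her conflicts on those pairs. Reaction-proofness imposes the same requirement on every two information sets with a common past.

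\bigskip
\noindent\textit{Comparison with \citet{WZ}.}
Theirs are the only earlier proofs of the two theorems that I know. For each transformation they relate the strategies of the old and new mechanisms and check what becomes of the truthful ones. Under SPL a strategy has two extensions. Under COA, maps between strategy sets are built from bijections between information sets. Under ILL a new strategy is represented by two old ones, and a case analysis follows. A further strategy is spliced together to prove that reaction-proofness is necessary. The present proof dispenses with these four constructions. Strategies are eliminated once, within a single mechanism, in Proposition~\ref{p:cover}.

Three ingredients come from their paper and are proved again here. The first is the passage from deviations to pairs of profiles consistent with a common strategy profile (their Proposition~2). The second is the plan of the reduction, which splits first and then removes information sets; I replace their iterative search for a removable information set by the choice of a deepest one. The third is the argument for the sufficiency of reaction-proofness, where Proposition~\ref{p:first}(b) plays the part of their Lemma~5. Their results on strong reaction-proofness and on non-static implementation, and their applications, are not revisited.

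\bigskip
\noindent\textit{Other related literature.}
Gradual mechanisms appear in \citet{CW}, and the term reaction-proofness originates with \citet{MZ}. SPL and COA descend from the transformations of \citet{Thompson}, and ILL is a finer version of an operation of \citet{Mackenzie}. \citet{BLM} show that coalescing preserves the map from reduced strategies to terminal histories.

The tools used below are elementary and have precedents. That a strategy allows a path exactly when it makes its owner's choices along that path is standard since \citet{Kuhn}, and the description of perfect recall by records follows \citet{OR}. \citet[proof of Lemma~2.3]{DRV} obtain incentive constraints in protocols with public messages by making one strategy profile of the opponents follow two paths. For the obvious dominance of \citet{Li}, \citet{FMPV} organize an agent's constraints by the pairs of profiles that \textit{she} separates in the tree. For ordinary dominance, the constraints below are indexed by the pairs that \textit{no other agent} separates at an information set. The contribution of this note is to track these pairs through the three transformations.

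\section{Framework}
\label{sec:frame}

The first two subsections recall the model of \citet{WZ}. The third introduces the sets used in the proof.

\subsection{Environments}

The sets of agents $N$ and outcomes $X$ are finite. Agent $i$ has a finite set of types $\Theta_i$, and $\Theta=\prod_{i\in N}\Theta_i$.\footnote{Type spaces are finite in \citet{WZ} as well, since their game trees, including that of the direct mechanism, are finite.} Type $\theta_i$ has a complete and transitive preference $R(\theta_i)$ on $X$, with strict part $P(\theta_i)$. A social choice function (SCF) $f:\Theta\to X$ is \textit{strategy-proof} if $f(\theta)\,R(\theta_i)\,f(\theta_i',\theta_{-i})$ for all $i$, $\theta$, and $\theta_i'$.

\subsection{Gradual Mechanisms}

Game forms are finite, have perfect recall, and allow simultaneous moves. Every agent moves at the initial history, where she may have just one action. At her other decision nodes she has at least two. Appendix~\ref{app:forms} gives the details.

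\begin{definition}
A gradual mechanism implementing $f$ is a game form in which the actions of each agent $i$ are non-empty subsets of $\Theta_i$, subject to two conditions. Let $\Theta_i(h)$ be her latest action before history $h$, or $\Theta_i$ if there is none, and let $\Theta(h)=\prod_i\Theta_i(h)$.
\begin{enumerate}
\item At each decision node $h$ of agent $i$, her available actions partition $\Theta_i(h)$.
\item At each terminal history $z$, the outcome equals $f(\theta)$ for all $\theta\in\Theta(z)$.
\end{enumerate}
\end{definition}

The sets $\Theta(z)$ are non-empty and partition $\Theta$. Write $z(\theta)$ for the terminal history with $\theta\in\Theta(z(\theta))$, and call $\Theta_i(z(\theta))$ the \textit{final report} of $i$ at $\theta$. A profile $\theta$ \textit{reaches} an information set $\hh$ if the path to $z(\theta)$ meets $\hh$. The profiles that do so form the set $\Theta(\hh)=\bigcup_{h\in\hh}\Theta(h)$.

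A strategy of $i$ is \textit{truthful} (or unconditional) for $\theta_i$ if it selects the action containing $\theta_i$ wherever there is one. Every type has such a strategy. A strategy profile $s$ leads to a terminal history $z(s)$ with outcome $\mathcal{X}(s)$.

\begin{definition}
A gradual mechanism is incentive compatible (IC) if
\[
\mathcal{X}(s_j,s_{-j})\;R(\theta_j)\;\mathcal{X}(s_j',s_{-j})
\]
for all $j$, $\theta_j$, $s_j'$, and $s_{-j}$, whenever $s_j$ is truthful for $\theta_j$.
\end{definition}

In the \textit{direct mechanism}, every agent reports a singleton at the initial history and play ends. It is IC exactly when $f$ is strategy-proof.

For $M\subseteq N$, a profile $\theta$ is \textit{consistent} with $s_M=(s_k)_{k\in M}$ if some completion $s$ of $s_M$ has $z(s)=z(\theta)$. For empty $M$ this always holds. The subscript $-i,j$ refers to $N\setminus\{i,j\}$.

\subsection{Preliminary Results}

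The \textit{record} $r_i(\theta)$ lists, in order, the information sets of $i$ on the path to $z(\theta)$, each followed by the action she takes there. Its actions are nested, and the last is her final report. By perfect recall, an information set is preceded by the same list in every record in which it occurs. This list is its \textit{past}.

Define the tempting pairs of $j$ and the conflicts of $i$ by
\begin{align*}
T_j&=\{(\theta,\theta'): f(\theta')\,P(\theta_j)\,f(\theta)\},\\
C_i&=\{(\theta,\theta'): r_i(\theta)\text{ and }r_i(\theta')\text{ list different actions at a common information set}\}.
\end{align*}
Put $C_{-j}=\bigcup_{k\neq j}C_k$ and $C_{-i,j}=\bigcup_{k\neq i,j}C_k$.

\begin{proposition}
\label{p:cover}
Let $G$ be a gradual mechanism implementing an SCF $f$.
\begin{enumerate}
\item[(a)] Profiles $\theta$ and $\theta'$ are consistent with a common $s_M$ if and only if $(\theta,\theta')\notin\bigcup_{k\in M}C_k$.
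\item[(b)] $G$ is IC if and only if $T_j\subseteq C_{-j}$ for every $j$.
\end{enumerate}
\end{proposition}

Call two distinct information sets $\hh^1,\hh^2$ of one agent \textit{siblings} if they have the same past. A pair of profiles \textit{straddles} them if it belongs to
\[
B(\hh^1,\hh^2)=\bigl(\Theta(\hh^1)\times\Theta(\hh^2)\bigr)\cup\bigl(\Theta(\hh^2)\times\Theta(\hh^1)\bigr).
\]
Comparing two records at their first difference gives the following.

\begin{proposition}
\label{p:first}
In a gradual mechanism, fix an agent $i$ and a pair $(\theta,\theta')$.
\begin{enumerate}
\item[(a)] If the pair straddles siblings of $i$, it is not in $C_i$.
\item[(b)] If it straddles no siblings of $i$ and is not in $C_i$, her final reports at $\theta$ and $\theta'$ intersect.
\end{enumerate}
\end{proposition}

\section{Characterizations}
\label{sec:char}

The propositions and theorems of this section carry the same numbers as their counterparts in \citet{WZ}.

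\subsection{The Characterization by Transformations}

Each transformation concerns one agent $i$ and turns a gradual mechanism $G$ into a gradual mechanism $G^*$ implementing the same SCF. Starred objects belong to $G^*$. The records of agents other than $i$ are never affected, and the effect on those of $i$ is described below. Appendix~\ref{app:trans} gives the operations on trees.

\subsubsection{Splitting}

Suppose that some record of $i$ ends with $\hh,a$, and divide $a$ into non-empty parts $a^1,a^2$. An SPL adds one information set $\hb$ at which she chooses between these parts. Every record $r_i(\theta)$ that ends with $\hh,a$ is extended by $\hb,a^l$, where $\theta_i\in a^l$.

\begin{proposition}
\label{p:spl}
Under an SPL, $G^*$ is IC if and only if $G$ is.
\end{proposition}

\subsubsection{Coalescing}

Suppose that $a$ is an action of $i$ at $\hh$, and that in every record where she takes $a$ at $\hh$, the next entry is the same information set $\hb$. A COA lets her make the later choice already at $\hh$. In her records, each block $\hh,a,\hb,\bar a$ becomes $\hh,\bar a$.

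\begin{proposition}
\label{p:coa}
Under a COA, $C_k^*=C_k$ for every $k$. Hence $G^*$ is IC if and only if $G$ is.
\end{proposition}

\subsubsection{Illuminating}

An ILL divides an information set $\hh$ of $i$ into non-empty halves $\hh^1,\hh^2$, and she remembers which half occurred. If $\theta$ reaches $\hh^l$, then $\hh$ and every later information set in $r_i(\theta)$ receive the superscript $l$. The two halves are siblings in $G^*$.

\begin{definition}
\label{d:ip}
Siblings $\hh^1,\hh^2$ of agent $i$ are safe if $f(\theta)\,R(\theta_j)\,f(\theta')$ whenever $j\neq i$, the pair $(\theta,\theta')$ straddles them, and $\theta,\theta'$ are consistent with a common $s_{-i,j}$. An ILL is incentive-preserving if its two halves are safe.
\end{definition}

This is Definition~3 of \citet{WZ}.\footnote{They state the premises coordinate by coordinate. By perfect recall, $\Theta(\hh^l)$ is the product of its projections $\Theta_i(\hh)$ and $\Theta_{-i}(\hh^l)$, so their premises say that the two profiles reach the two halves and are consistent with a common $s_{-i,j}$. As they note, the condition applies to both orderings of the halves. By Proposition~\ref{p:cover}(a), consistency with a common $s_{-i,j}$ means the same in $G$ and $G^*$.} By Proposition~\ref{p:cover}(a), the siblings are safe exactly when
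\begin{equation}
\label{eq:safe}
T_j\cap B(\hh^1,\hh^2)\subseteq C_{-i,j}\qquad\text{for every }j\neq i.
\end{equation}

\begin{proposition}
\label{p:ill}
Under an ILL, $C_k^*=C_k$ for $k\neq i$, and
\begin{equation}
\label{eq:ill}
C_i^*=C_i\setminus B(\hh^1,\hh^2).
\end{equation}
Hence $G^*$ is IC if and only if $G$ is IC and the ILL is incentive-preserving.
\end{proposition}

In the auction of the introduction, $T_1=\{(22,21),(22,11)\}$, where a profile is written as a string of two values. If bidder $2$ moves second and observes nothing, both pairs lie in $C_2$. Showing her the first bid is an ILL. It deletes from $C_2$ the pairs whose profiles differ in the value of bidder $1$, and so leaves $(22,11)$ uncovered.

\subsubsection{Characterization}

A \textit{reduction} of $G$ is a finite, possibly empty, chain of SPLs, COAs, and inverse ILLs leading from $G$ to the direct mechanism of the same SCF.

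\begin{proposition}
\label{p:red}
Every gradual mechanism has a reduction.
\end{proposition}

\begin{theorem}[Wang and Zheng]
\label{t:trans}
For a gradual mechanism $G$ implementing a strategy-proof SCF, the following are equivalent.
\begin{enumerate}
\item[(i)] $G$ is incentive compatible.
\item[(ii)] In some reduction of $G$, every ILL is incentive-preserving.
\item[(iii)] In every reduction of $G$, every ILL is incentive-preserving.
\end{enumerate}
\end{theorem}

\subsection{Reaction-Proofness}

The second characterization applies condition \eqref{eq:safe} inside $G$ itself.

\begin{definition}
A gradual mechanism is reaction-proof if every two siblings are safe.
\end{definition}

This is Definition~4 of \citet{WZ}.\footnote{Siblings are precisely the distinct information sets that immediately follow the same action at a common information set. Their definition also names nodes $h^1\in\hh^1$ and $h^2\in\hh^2$ on the paths of the two profiles, and requires that $s_{-i,j}$ allow these nodes. That is automatic when both profiles are consistent with $s_{-i,j}$.}

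\begin{theorem}[Wang and Zheng]
\label{t:rp}
For gradual mechanisms implementing a strategy-proof SCF, incentive compatibility and reaction-proofness are equivalent.
\end{theorem}

\section{Conclusion}
\label{sec:con}

In a finite gradual mechanism with perfect recall, the rule determines which pairs of profiles are tempting, and the game form determines which are conflicts. Dominance of truth-telling is a family of inclusions between these sets. Equation~\eqref{eq:ill} identifies the conflicts that are lost when an agent is given more information, and condition~\eqref{eq:safe} says that they can be spared. For strategy-proof rules, imposing this condition along a reduction gives the first characterization of Wang and Zheng, and imposing it on all siblings gives the second.

\appendix

\section{Dynamic Game Forms}
\label{app:forms}

A game form is a finite rooted tree of histories, with an outcome at each terminal history. At each non-terminal history a non-empty set of agents is active. Each of them has a menu of actions, and the immediate successors correspond to the combinations of one action from each menu. All agents are active at the root, and at least one has two or more actions there. Every menu away from the root has two or more actions.

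The nodes at which $i$ is active are partitioned into information sets, and her menu is constant on each. A strategy selects one available action at each of her information sets. The past of one of her nodes is the list of her information sets and actions strictly before it. Perfect recall requires that all nodes of an information set have the same past. Consequently no information set occurs twice along a path, and the root alone forms her only information set with an empty past.

\section{The Transformations on Trees}
\label{app:trans}

These are the operations in Appendix~B of \citet{WZ}, in the notation of Section~\ref{sec:char}.

\medskip
\noindent\textit{Splitting.}
The terminal histories at which the record of $i$ ends with $\hh,a$ become an information set $\hb$. Only $i$ moves there, with menu $\{a^1,a^2\}$. Each new terminal history inherits the outcome of its predecessor.

\medskip
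\noindent\textit{Coalescing.}
At each node of $\hh$, and for each combination $a_{-i}$ of the other active agents' actions, replace the subtree following $(a,a_{-i})$ by one copy for each action $\bar a$ available at $\hb$. Attach this copy by $(\bar a,a_{-i})$. Within it, keep only the branches on which $i$ takes $\bar a$ at $\hb$, and erase that move, contracting the node if nobody else is active. For the remaining moves, copied nodes belong to the information sets of their originals, and these information sets keep their names. Outcomes are inherited. Every path in the replaced subtrees meets $\hb$, so each old terminal history $z$ survives in exactly one copy, with the same set $\Theta(z)$.\footnote{The profiles that take $a$ at $\hh$ form $a\times\Theta_{-i}(\hh)$, and those that reach $\hb$ form $a\times\Theta_{-i}(\hb)$. The premise of a COA can thus also be written as $\Theta_{-i}(\hh)=\Theta_{-i}(\hb)$, the form used in their appendix.}

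\medskip
\noindent\textit{Illuminating.}
Keep the tree and the outcomes, and replace $\hh$ by $\hh^1,\hh^2$. Divide each information set $\bg$ of $i$ that has $\hh$ in its past into $\bg^1,\bg^2$, where $\bg^l$ consists of the nodes of $\bg$ that follow a node of $\hh^l$. Discard empty parts.

\medskip
In each case, following the path of a profile through the new tree gives the records described in Section~\ref{sec:char}. The nodes of each resulting information set share a past and a menu, every menu partitions its owner's latest report, and the outcome at $z(\theta)$ is still $f(\theta)$. Thus $G^*$ is a gradual mechanism implementing $f$.

\section{Proofs}
\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:frame}}

\begin{proof}[Proof of Proposition~\ref{p:cover}]
(a) Say that a strategy \textit{follows} a record if it takes the listed action at each listed information set. By induction along the path, $z(s)=z(\theta)$ if and only if every $s_k$ follows $r_k(\theta)$. A truthful strategy for $\theta_k$ always follows $r_k(\theta)$. Hence $\theta$ is consistent with $s_M$ if and only if $s_k$ follows $r_k(\theta)$ for each $k\in M$. Finally, some strategy follows two given records if and only if they do not list different actions at a common information set.

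(b) A truthful strategy keeps its owner's type in all her reports. So if a type of $j$ gains by deviating against $s_{-j}$, the truthful and deviating plays end at $z(\theta)$ and $z(\theta')$ for some profiles $\theta,\theta'$, where $\theta_j$ is that type. Then $(\theta,\theta')\in T_j$, and both profiles are consistent with $s_{-j}$. Conversely, given such a pair and such an $s_{-j}$, truthful strategies for $\theta_j$ and $\theta_j'$ lead against $s_{-j}$ to $z(\theta)$ and $z(\theta')$, so type $\theta_j$ gains by deviating. Now apply (a) with $M=N\setminus\{j\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:first}]
(a) An information set determines its past, so two records can share it only within their common initial segment. For a straddling pair, that segment is the past of the siblings, in which the two records take the same actions.

(b) A first position at which the records have different entries would hold either two actions, giving a conflict, or two information sets, giving straddled siblings. So one record is an initial segment of the other, and the two non-empty final reports are nested.
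\end{proof}

\subsection{Proofs for Section~\ref{sec:char}}

From here on, incentive compatibility is used in the form of Proposition~\ref{p:cover}(b).

\begin{proof}[Proof of Proposition~\ref{p:spl}]
An SPL keeps all conflicts and adds only those at $\hb$. So if $G$ is IC, then $G^*$ is. If $G$ is not IC, take $(\theta,\theta')\in T_j\setminus C_{-j}$. Unless this pair is a conflict at $\hb$, it is also uncovered in $G^*$. If it is such a conflict, then in $G$ the final report of $i$ is $a$ at both profiles. Replace $\theta_i'$ by $\theta_i$. This does not change $z(\theta')$ in $G$, so the pair stays in $T_j\setminus C_{-j}$. It is no longer a conflict at $\hb$, since $i$ now has the same type in both profiles. In either case $G^*$ is not IC.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:coa}]
Only conflicts at $\hh$ and $\hb$ can be affected. Two profiles take different actions at $\hh$ in $G^*$ if and only if, in $G$, they either take different actions at $\hh$, or both take $a$ there and then take different actions at $\hb$.
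\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:ill}]
Write $B=B(\hh^1,\hh^2)$. Only information sets of $i$ change, and dividing them creates no conflict. A conflict at an information set $\bg$ is lost only if one profile reaches $\bg^1$ and the other reaches $\bg^2$, which puts the pair in $B$. No pair in $B$ belongs to $C_i^*$, by Proposition~\ref{p:first}(a). This proves \eqref{eq:ill}.

It follows that $C^*_{-i}=C_{-i}$, and that $C^*_{-j}=(C_i\setminus B)\cup C_{-i,j}$ for $j\neq i$. For such $j$, therefore,
\[
T_j\subseteq C^*_{-j}
\quad\Longleftrightarrow\quad
T_j\subseteq C_{-j}\ \text{ and }\ T_j\cap B\subseteq C_{-i,j}.
\]
The last inclusion is the one in \eqref{eq:safe}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:red}]
While some final report is not a singleton, split it. Each SPL increases the number of terminal histories, which is at most $|\Theta|$. So eventually all final reports are singletons.

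If a non-initial information set remains, choose one, $\bg$, with a longest past. Let $i$ be its owner, and let its past end with $\hh,a$. Agent $i$ never moves after $\bg$ or after a sibling of $\bg$. Hence the menu at each of these sets is the partition of $a$ into singletons, and $|a|\geq2$.

If $\bg$ has a sibling, merge the two. They share a menu and a past, and neither occurs in another past, so the result is a gradual mechanism and the step is an inverse ILL. If $\bg$ has no sibling, then every record that takes $a$ at $\hh$ continues with $\bg$, because the non-singleton $a$ cannot be a final report. In that case coalesce $\bg$ into $\hh$.

Either step removes one information set and keeps all final reports. Repeating it leaves only the initial information sets, with singleton actions. This is the direct mechanism.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:trans}]
The direct mechanism is IC because the SCF is strategy-proof. Applying Propositions~\ref{p:spl}--\ref{p:ill} along any reduction shows that $G$ is IC if and only if every ILL in that reduction is incentive-preserving. A reduction exists by Proposition~\ref{p:red}.
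\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rp}]
Suppose that $G$ is IC. For siblings $\hh^1,\hh^2$ of $i$ and any $j\neq i$, Proposition~\ref{p:first}(a) gives
\[
T_j\cap B(\hh^1,\hh^2)\subseteq C_{-j}\setminus C_i\subseteq C_{-i,j},
\]
so the siblings are safe.

Conversely, let $G$ be reaction-proof and suppose that $(\theta,\theta')\in T_j\setminus C_{-j}$. By \eqref{eq:safe}, this pair straddles no siblings of any $i\neq j$. By Proposition~\ref{p:first}(b), each $i\neq j$ has a type $\tau_i$ that lies in her final reports at both profiles. Strategy-proofness then gives
\[
f(\theta)=f(\theta_j,\tau_{-j})\;R(\theta_j)\;f(\theta_j',\tau_{-j})=f(\theta'),
\]
which contradicts $(\theta,\theta')\in T_j$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Battigalli et~al.(2020)]{BLM}
Battigalli, P., P. Leonetti, and F. Maccheroni (2020). Behavioral equivalence of extensive game structures. \textit{Games and Economic Behavior} 121, 533--547.

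\bibitem[Chew and Wang(2022)]{CW}
Chew, S. H. and W. Wang (2022). Generalizing obvious dominance using the sure-thing principle. Working paper.

\bibitem[Dobzinski et~al.(2022)]{DRV}
Dobzinski, S., S. Ron, and J. Vondr\'ak (2022). On the hardness of dominant strategy mechanism design. arXiv:2206.00334.

\bibitem[Ferraioli et~al.(2018)]{FMPV}
Ferraioli, D., A. Meier, P. Penna, and C. Ventre (2018). On the approximation guarantee of obviously strategyproof mechanisms. arXiv:1805.04190.

\bibitem[Kuhn(1953)]{Kuhn}
Kuhn, H. W. (1953). Extensive games and the problem of information. In \textit{Contributions to the Theory of Games II}, 193--216. Princeton University Press.

\bibitem[Li(2017)]{Li}
Li, S. (2017). Obviously strategy-proof mechanisms. \textit{American Economic Review} 107, 3257--3287.

\bibitem[Mackenzie(2020)]{Mackenzie}
Mackenzie, A. (2020). A revelation principle for obviously strategy-proof implementation. \textit{Games and Economic Behavior} 124, 512--533.

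\bibitem[Mackenzie and Zhou(2022)]{MZ}
Mackenzie, A. and Y. Zhou (2022). Menu mechanisms. \textit{Journal of Economic Theory} 204, 105511.

\bibitem[Osborne and Rubinstein(1994)]{OR}
Osborne, M. J. and A. Rubinstein (1994). \textit{A Course in Game Theory}. MIT Press.

\bibitem[Thompson(1952)]{Thompson}
Thompson, F. B. (1952). Equivalence of games in extensive form. RAND Research Memorandum RM-759.

\bibitem[Wang and Zheng(2026)]{WZ}
Wang, W. and Z. Zheng (2026). On the dominance of truth-telling in gradual mechanisms. arXiv:2501.08802, version of May 2026; first posted January 2025.

\end{thebibliography}

\end{document}
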